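# Dynamic regret of online graph learning from incomplete signals: A proof without contraction or gradient bounds

Claude

*Autonomous unpublished manuscript*

**Keywords:** Graph learning; Incomplete data; Online learning; Dynamic regret

**Abstract.** Zhang and Wang bounded the dynamic regret of an online expectation maximization (EM) algorithm that learns graphs from incomplete signals. The known proof multiplies a tracking bound, obtained from a contraction, by a bound on the gradients. We give a self-contained proof that needs neither. First, the data enter the loss only through variances, which confines the optimal graphs to an explicit ball. Then, one standard inequality for a gradient step is summed over time. This yields the theorem for its whole stepsize range, with a smaller constant and without the gradient error term. The boundedness assumption on the data is never used.

## 1. Introduction

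Online graph learning estimates a graph from signals that arrive one at a time. For signals with missing entries, Zhang and Wang [1] combine an online E step with one projected gradient step on the smoothness-based objective of [2]. Their main result [1, Theorem 1] bounds the dynamic regret in terms of the path length of the optimal graphs and the cumulative gradient error.

Bounds of this type for strongly convex losses are usually proved by contraction. Mokhtari et al. [3] do so for online gradient descent. Dixit et al. [4], on whom [1] relies, allow proximal steps and inexact gradients. The shortest version we know that gives the constant of [1] is that of Ajalloeian et al. [5, Lemma 1, Theorems 1 and 3], and a related tracking bound for graph learning appears in [6]. The argument shows that the update contracts towards the current minimizer, solves the resulting recursion for the distances, and converts distances into losses through a gradient bound. For the online EM algorithm, the gradient bound requires further estimates on the sufficient statistics and on the adjoint Laplacian operator [1, Lemmas 3–4].

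Our starting point is a different reading of the constant in the theorem. It equals $B_\phi/(\eta C_\phi)$, where $B_\phi$ is the gradient bound, $C_\phi$ the strong convexity modulus and $\eta$ the stepsize. We observe that *$B_\phi/C_\phi$ bounds the distance between any iterate and any optimal graph*. It therefore suffices to prove a bound of the form "distance times path length over stepsize", which a telescoping sum provides.

The tools are classical. The one-step inequality is the proximal gradient inequality of Beck and Teboulle [7, Lemma 2.3], and the summation against moving comparators is due to Zinkevich [8]. The closest combination of the two that we know is [5, Theorem 4], which assumes compact feasible sets and retains a term linear in the horizon. Our bound on the optimal weights is a crude analogue of one that Kalofolias and Perraudin [9, Theorem 1] proved for complete data.

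This note makes two contributions:

- We prove [1, Theorem 1] from two elementary lemmas, both proved here. No result of [1] or of the other references is invoked.
- The same proof gives a sharper bound, whose constant does not involve the magnitude of the data and which has no gradient error term.

Section 2 recalls the algorithm, Section 3 proves the theorem and compares the two arguments, and Section 4 concludes. The lemmas are proved in Appendix A. Appendix B concerns only the wording of the statement in [1].

*Notations:* $\|\cdot\|$ is the Euclidean norm. Inequalities and maxima of vectors are entrywise. A graph on $d\ge2$ vertices is a vector $\mathbf w\ge0$ of $s=d(d-1)/2$ edge weights $\mathbf w[ij]$, $i<j$. Its degree vector is $\mathbf S\mathbf w$, where $\mathbf S\in\{0,1\}^{d\times s}$ has $d-1$ ones in each row and two in each column.

## 2. Online EM background

Fix $\alpha,\beta,\varepsilon>0$ and a forgetting factor $\rho\in[0,1]$. At time $t$, the E step computes the moments $\widetilde{\boldsymbol\xi}_t=\mathbb E[\mathbf x]$ and $\widetilde{\boldsymbol\Xi}_t=\mathbb E[\mathbf x\mathbf x^\top]$ under $\check p_t$, the conditional law of the signal given its observed entries and the current model. Starting from $\boldsymbol\xi_0=\mathbf 0$ and $\boldsymbol\Xi_0=\mathbf 0$, it sets

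$$\boldsymbol\xi_t=(1-\rho)\boldsymbol\xi_{t-1}+\rho\widetilde{\boldsymbol\xi}_t,\qquad \boldsymbol\Xi_t=(1-\rho)\boldsymbol\Xi_{t-1}+\rho\widetilde{\boldsymbol\Xi}_t,\qquad \mathbf Q_t=\boldsymbol\Xi_t-\boldsymbol\xi_t\boldsymbol\xi_t^\top. \tag{1}$$

Let $\mathbf z_t[ij]=\mathbf Q_t[ii]-2\mathbf Q_t[ij]+\mathbf Q_t[jj]$. This vector is written $\mathcal T^*\mathbf Q_t$ in [1]. The loss is

$$\phi_t(\mathbf w)=\langle\mathbf z_t,\mathbf w\rangle-\alpha\mathbf 1^\top\ln(\mathbf S\mathbf w+\varepsilon\mathbf 1)+2\beta\|\mathbf w\|^2, \tag{2}$$

where the shift $\varepsilon$ is the one in the gradient and Hessian used in [1]. Starting from $\mathbf w_0\ge0$, the M step is

$$\mathbf w_t=\max\big(\mathbf w_{t-1}-\eta\nabla\phi_t(\mathbf w_{t-1}),\,0\big). \tag{3}$$

## 3. Dynamic regret analysis

### 3.1. The regret bound

For $t\ge1$, let $\mathbf w_t^*$ be the minimizer of $\phi_t$ over $\mathbf w\ge0$. Let $\phi_t^*$ be the loss (2) formed from the complete signals, and put $\mathbf e_t=\nabla\phi_t(\mathbf w_t)-\nabla\phi_t^*(\mathbf w_t)$. The dynamic regret, path length and cumulative gradient error are

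$$Reg_d(T)=\sum_{t=1}^T\big(\phi_t(\mathbf w_t)-\phi_t(\mathbf w_t^*)\big),\qquad P(T)=\sum_{t=2}^T\|\mathbf w_t^*-\mathbf w_{t-1}^*\|,\qquad E(T)=\sum_{t=1}^T\|\mathbf e_t\|.$$

The statement in [1] also contains $\mathbf w_0^*$, although no loss is incurred at time $0$. Since $P(T)$ starts from $\mathbf w_1^*$, we set $\mathbf w_0^*=\mathbf w_1^*$ (see Appendix B). The version with an arbitrary $\mathbf w_0^*$ and a path length summed from $t=1$ then follows by the triangle inequality.

The following hypotheses are Assumptions 3–4 of [1].

**Assumption 1.** $\|\widetilde{\boldsymbol\xi}_t\|\le B_x$ and $\|\widetilde{\boldsymbol\Xi}_t\|_2\le B_m$ for all $t$.

**Assumption 2.** $\|\mathbf w_t\|\le B_w$ for all $t$.

The constants of [1] are $C_\phi=4\beta$, $\zeta=1-\eta C_\phi$, and

$$L_\phi=4\beta+\frac{2\alpha(d-1)}{\varepsilon^2},\qquad B_\phi=2\sqrt{d-1}\,(B_x+B_m^2)+4\beta B_w+\frac{\alpha\sqrt{2d(d-1)}}{\varepsilon}.$$

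We need two lemmas, neither of which uses the assumptions.

**Lemma 1.** *For every $t\ge1$,*

$$\|\mathbf w_t^*\|\le R:=\frac{\alpha\sqrt{2d(d-1)}}{4\beta\varepsilon}.$$

**Lemma 2.** *If $0<\eta\le1/L_\phi$, then for every $t\ge1$ and $\mathbf u\ge0$,*

$$2\eta\big(\phi_t(\mathbf w_t)-\phi_t(\mathbf u)\big)\le\|\mathbf w_{t-1}-\mathbf u\|^2-\|\mathbf w_t-\mathbf u\|^2.$$

**Proof.** See Appendix A for both lemmas.

**Theorem 1.** *Let Assumption 2 hold, let $0<\eta\le1/L_\phi$, and put $D=B_w+R$. Then*

$$Reg_d(T)\le\frac D\eta\Big(\tfrac12\|\mathbf w_0-\mathbf w_1^*\|+P(T)\Big). \tag{4}$$

*In particular, under Assumptions 1–2 the bound of [1, Theorem 1] holds:*

$$Reg_d(T)\le\frac{B_\phi}{1-\zeta}\Big(\|\mathbf w_0-\mathbf w_0^*\|+P(T)+\eta E(T)\Big). \tag{5}$$

**Proof.** By Assumption 2 and Lemma 1, every iterate is within distance $D$ of every minimizer. Sum Lemma 2 with $\mathbf u=\mathbf w_t^*$, pair the terms that contain the same iterate, and drop $-\|\mathbf w_T-\mathbf w_T^*\|^2$:

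$$\begin{aligned}2\eta\,Reg_d(T)&\le\|\mathbf w_0-\mathbf w_1^*\|^2+\sum_{t=2}^T\Big(\|\mathbf w_{t-1}-\mathbf w_t^*\|^2-\|\mathbf w_{t-1}-\mathbf w_{t-1}^*\|^2\Big)\\&\le D\|\mathbf w_0-\mathbf w_1^*\|+2D\,P(T).\end{aligned}$$

The second line uses $a^2-b^2\le2D|a-b|$ for $a,b\in[0,D]$ and the triangle inequality. This proves (4).

The last two summands of $B_\phi$ add up to $4\beta D$, and $1-\zeta=4\beta\eta$. Hence $D/\eta\le B_\phi/(1-\zeta)$, and (5) follows because $E(T)\ge0$. ∎

### 3.2. Some discussions

(1) The table compares the ingredients of the two arguments. Both need the upper bound on the Hessian. The present proof replaces the rest of the contraction argument by the one-step inequality and a sign check.

| Ingredient | Contraction proof [1,4,5] | This proof |
|---|---|---|
| Upper bound on the Hessian | Needed | Needed |
| Lower bound on the Hessian | $C_\phi\mathbf I$ | $\mathbf 0$ |
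| One step | Fixed point equation, nonexpansive projection, contractive gradient map | Taylor's formula and the sign of the clipped entries |
| Summation | Recursion with ratio $\zeta$ | Regrouping |
| A priori bounds | Sufficient statistics, $\mathbf Q_t$, the operator $\mathcal T^*$, the gradient | The minimizers |
| Assumption 1 | Needed | Not used |

The first summand of $B_\phi$ is discarded, so its form is immaterial. This is convenient, because the estimate [1, (B.4)] appears to interchange $B_x$ and $B_m$.

(2) The term $E(T)$ is absent from (4) because the regret is measured with the same losses that drive the update. It returns if regret is measured with the complete-data losses $\phi_t^*$ against their minimizers $\mathbf u_t$. Lemma 1 applies to $\mathbf u_t$, since complete data are a special case, and the proof of (4) uses only that the comparators are non-negative with norm at most $R$. Moreover, $\phi_t^*(\mathbf w)=\phi_t(\mathbf w)-\langle\mathbf e_t,\mathbf w\rangle$, so changing the loss costs at most $D\|\mathbf e_t\|$ in round $t$. Therefore

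$$\sum_{t=1}^T\big(\phi_t^*(\mathbf w_t)-\phi_t^*(\mathbf u_t)\big)\le\frac D\eta\Big(\tfrac12\|\mathbf w_0-\mathbf u_1\|+\sum_{t=2}^T\|\mathbf u_t-\mathbf u_{t-1}\|+\eta E(T)\Big).$$

Thus (5) also holds for this notion of regret.

(3) Assumption 2 can be removed as well. Put $\mathbf c=\mathbf w_0+\frac{\alpha}{2\beta\varepsilon}\mathbf 1$. For $0\le\mathbf w\le\mathbf c$, inequality (A.1) below and $0\le\zeta<1$ give

$$\mathbf w-\eta\nabla\phi_t(\mathbf w)\le\zeta\mathbf w+(1-\zeta)\mathbf c\le\mathbf c.$$

Hence all iterates stay in the box $[\mathbf 0,\mathbf c]$, which also contains the minimizers by the proof of Lemma 1. Its diameter is at most $\|\mathbf w_0\|+R$, so (4) holds for every data stream with $D=\|\mathbf w_0\|+R$.

## 4. Conclusion

The regret bound of Zhang and Wang follows by summing the one-step inequality for projected gradient descent, once the optimal graphs are known to be bounded. The only property of the E step that enters is that it produces a covariance matrix. The proof therefore applies unchanged to any imputation rule that supplies the first two moments of a probability distribution.

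## Appendix A. Proofs of Lemmas 1–2

**Proof of Lemma 1.** By (1), $\boldsymbol\xi_t$ and $\boldsymbol\Xi_t$ are the first two moments of one mixture of $\check p_1,\dots,\check p_t$ and the point mass at $\mathbf 0$. So $\mathbf z_t[ij]$ is the variance of $\mathbf x[i]-\mathbf x[j]$ under that mixture, and is non-negative. Hence, for $\mathbf w\ge0$,

$$\nabla\phi_t(\mathbf w)[ij]=\mathbf z_t[ij]-\frac{\alpha}{(\mathbf S\mathbf w)[i]+\varepsilon}-\frac{\alpha}{(\mathbf S\mathbf w)[j]+\varepsilon}+4\beta\mathbf w[ij]\ \ge\ 4\beta\mathbf w[ij]-\frac{2\alpha}{\varepsilon}. \tag{A.1}$$

If a weight exceeds $\alpha/(2\beta\varepsilon)$, lowering it slightly thus reduces $\phi_t$. No weight of $\mathbf w_t^*$ can exceed this value, so $\|\mathbf w_t^*\|\le\sqrt s\,\alpha/(2\beta\varepsilon)=R$. ∎

**Proof of Lemma 2.** The Cauchy–Schwarz inequality in each row of $\mathbf S$ gives $\|\mathbf S\mathbf h\|^2\le2(d-1)\|\mathbf h\|^2$ for all $\mathbf h\in\mathbb R^s$. So at every $\mathbf y\ge0$,

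$$0\le\mathbf h^\top\nabla^2\phi_t(\mathbf y)\mathbf h=4\beta\|\mathbf h\|^2+\alpha\sum_{i=1}^d\frac{(\mathbf S\mathbf h)[i]^2}{((\mathbf S\mathbf y)[i]+\varepsilon)^2}\le L_\phi\|\mathbf h\|^2\le\frac{\|\mathbf h\|^2}{\eta}.$$

Write $\mathbf v=\mathbf w_{t-1}$, $\mathbf w=\mathbf w_t$ and $\mathbf g=\nabla\phi_t(\mathbf v)$. Taylor's formula at $\mathbf v$ bounds $\phi_t(\mathbf w)$ from above and $\phi_t(\mathbf u)$ from below, and subtracting gives

$$2\eta\big(\phi_t(\mathbf w)-\phi_t(\mathbf u)\big)\le2\eta\langle\mathbf g,\mathbf w-\mathbf u\rangle+\|\mathbf v-\mathbf w\|^2. \tag{A.2}$$

By (3), the vector $\mathbf w-\mathbf v+\eta\mathbf g$ is non-negative and vanishes wherever $\mathbf w$ is positive. Its inner product with $\mathbf w-\mathbf u$ is therefore at most zero, that is,

$$\eta\langle\mathbf g,\mathbf w-\mathbf u\rangle\le\langle\mathbf v-\mathbf w,\mathbf w-\mathbf u\rangle. \tag{A.3}$$

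The right side of (A.2) is thus at most

$$2\langle\mathbf v-\mathbf w,\mathbf w-\mathbf u\rangle+\|\mathbf v-\mathbf w\|^2=\|\mathbf v-\mathbf u\|^2-\|\mathbf w-\mathbf u\|^2.\qquad∎$$

## Appendix B. Other readings of the statement

Nothing in this appendix is used in the proof of Theorem 1.

**The point $\mathbf w_0^*$.** One cannot define $\mathbf w_0^*$ from $\mathbf Q_0=\mathbf 0$ and still start $P(T)$ at $t=2$. Take $d=2$, $\alpha=\varepsilon=1$, $\beta=1/4$, $\rho=1/2$, $\eta=1/L_\phi=1/3$ and $w_0=1$. Then $\phi_t'(w)=z_t+w-2/(w+1)$, and $z_0=0$ would give $w_0^*=1$. The fully observed signal $\mathbf x_1=(2,0)^\top$ gives $z_1=1$, $w_1=2/3$ and $w_1^*=\sqrt2-1$. So $Reg_d(1)>0$, while the right side of (5) would be zero.

**The shift $\varepsilon$.** The formula [1, (38)] omits the shift that its gradient contains. The shift must be kept in the loss. In the same example, $\mathbf x_1=(4,0)^\top$ gives $z_1=4$ and $w_1=0$, where the unshifted loss is infinite.

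**The initial graph.** The bound (5) remains true if Assumption 2 is imposed only for $t\ge1$. In the notation of Lemma 2, take $\mathbf u=\mathbf w_t^*$, $a_t=\|\mathbf v-\mathbf u\|$ and $b_t=\|\mathbf w-\mathbf u\|$. Then $b_t\le D$ by Lemma 1, and $b_t\le a_t$ by Lemma 2.

Continue $\ln(x+\varepsilon)$ to $x<0$ by its tangent at $0$. This makes $\phi_t$ convex with $L_\phi$-Lipschitz gradient on $\mathbb R^s$, so (A.2) holds with any $\mathbf y\in\mathbb R^s$ in place of $\mathbf w$. Equivalently,

$$H(\mathbf y):=\eta\big(\phi_t(\mathbf y)-\phi_t(\mathbf u)\big)+\langle\mathbf v-\eta\mathbf g-\mathbf u,\mathbf y-\mathbf u\rangle\le\tfrac12\big(a_t^2+\|\mathbf y-\mathbf u\|^2\big).$$

The convex function $H$ vanishes at $\mathbf u$ and is at most $a_t^2$ on the sphere of radius $a_t$ about $\mathbf u$. Hence $H(\mathbf w)\le a_tb_t$. By (A.3), the inner product in $H(\mathbf w)$ is at least $b_t^2$, so

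$$\eta\big(\phi_t(\mathbf w_t)-\phi_t(\mathbf w_t^*)\big)\le b_t(a_t-b_t)\le D(a_t-b_t).$$

Since $a_t\le b_{t-1}+\|\mathbf w_t^*-\mathbf w_{t-1}^*\|$ for $t\ge2$, summing gives $\eta\,Reg_d(T)\le D\big(a_1+P(T)\big)$, which implies (5).
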